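# Testing Randomness with Two Unlabelled Interval Graphs: A Consistent Test and an Exponential Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gehlot and Laha proposed testing a series for randomness through the interval graphs formed by pairing consecutive observations. There are two such graphs, one for each pairing. We study what any test can achieve from their isomorphism classes. We first construct a finitely dependent process, not i.i.d., under which each graph has exactly its null distribution, so that the degree distribution test has power at most its level. We then show that the two graphs, used jointly, give a distribution-free test that is consistent against every stationary ergodic alternative without ties. Finally, we prove that the sample size required can be exponential in the lag. For a process with autocorrelation of order $k^{-2}$ at lag $k$, the best test based on the two unlabelled graphs needs $e^{\Theta(k)}$ observations, whereas the rank autocorrelation needs polynomially many.

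## 1 Introduction

Standard errors and p-values are usually computed as if the data were independent and identically distributed (i.i.d.). To rely on a test of this assumption, one needs to know which departures it can see.

Gehlot and Laha (2025) proposed tests based on the random interval graphs (RIGs) of Scheinerman (1988). Given $m=2n+1$ observations, let $G_1$ be the intersection graph of the $n$ intervals with endpoints $\{Y_1,Y_2\},\{Y_3,Y_4\},\dots$, and let $G_2$ be that of $\{Y_2,Y_3\},\{Y_4,Y_5\},\dots$. Their RIG-DD test compares the degree distribution of each graph with its null limit and applies a Bonferroni correction. For even sample sizes it uses $G_1$ alone. Their RIG-EP test uses the edge probability. In their simulations, RIG-DD detects autoregressive, heteroskedastic and chaotic series.

To ask how far this approach can be taken, define a *graph test* to be any test, possibly randomized, that sees only the isomorphism classes of $G_1$ and $G_2$. This covers RIG-DD, RIG-EP for sample sizes divisible by four, and all refinements that use subgraph counts, spectra or other invariants.

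One might expect graph tests to see only dependence at lag one. Permuting the intervals does not change an unlabelled graph, and the limit of a large interval graph is determined by the limiting law of one interval (Diaconis, Holmes and Janson, 2013). However, each graph almost determines the ranks of its endpoints, and an observation has the same rank in both pairings. Short stretches of the series can therefore be reassembled by passing from one graph to the other. Long stretches are lost, because each passage has a constant chance of being ambiguous.

We prove three results.

1. **Separate use of the graphs fails.** There is a stationary, finitely dependent, non-i.i.d. process for which each graph has exactly its null law for every $n$ (Theorem 3.2).
2. **Joint use succeeds.** A single graph test is consistent against all stationary ergodic alternatives without ties (Theorem 3.4). No density, moment or mixing condition is needed.
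3. **The cost can be exponential.** There is a process with lag-$k$ autocorrelation of order $k^{-2}$ against which every level-$\alpha$ graph test has power at most $\alpha+O(k^{-1/2})$ whenever $m\le e^{ck}$ (Theorem 4.2). For this process $e^{Ck}$ observations suffice for a graph test, and $m\gg k^5$ suffice for the rank autocorrelation (Theorem 4.3).

We know of no earlier consistency theorem or lower bound for graph tests. The compression tests of Ryabko and Astola (2005) for stationary ergodic sources, and rank tests such as that of Diks and Panchenko (2008), use the time order that the graphs discard. Grübel (2026) obtains a consistent test from subgraph counts, for the Erdős–Rényi null against graphon alternatives. Closest to our statistic is the test of Steinerberger (2020), whose graph joins observations adjacent in time or in rank. We explore a scrambled version of that graph. Our lower bound borrows from sequencing by hybridization the idea of exchanging segments at repeats (Ukkonen, 1992; Arratia et al., 1996).

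Section 2 develops the properties of RIGs that we need. Section 3 gives the first example and the consistent test. Section 4 proves the lower bound, and Section 5 concludes.

## 2 Random Interval Graphs

All processes $(Y_t)_{t\in\mathbb Z}$ are stationary and *without ties*, meaning that their values are almost surely distinct. By recurrence the marginal law then has no atoms, so we may take it to be uniform on $[0,1]$. The hypothesis $H_0$ is that the process is i.i.d. We write $R_t\in[m]=\{1,\dots,m\}$ for the rank of $Y_t$ and $\lambda$ for Lebesgue measure. Positive constants $c,C$ may change between occurrences and are absolute unless stated otherwise.

We use two forms of the bounded differences inequality (McDiarmid, 1989). Suppose a function of $N$ independent variables changes by at most $\delta$ when one variable changes. Then it deviates from its mean by more than $x$ with probability at most $2e^{-x^2/(2N\delta^2)}$. The same holds for independent uniform permutations of total length $N$, if exchanging two entries of one permutation changes the function by at most $\delta$.

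A *diagram* is a perfect matching of $[2n]$, viewed as an involution $D$. It is a diagram *of* $G$ if its $n$ intervals have intersection graph isomorphic to $G$. A position $r$ has *type* $+$ if $D(r)>r$ and type $-$ otherwise. A *run* is a maximal set of consecutive positions of one type. A *shuffle* permutes the endpoints within each run. Shuffles and reflection preserve the graph.

Consider the ordered pairs of distinct non-adjacent vertices of $G$. Link two such pairs if they agree in one coordinate and their other coordinates are adjacent in $G$. This is the forcing relation of Gallai (1967). Call $G$ *rigid* if the links produce at most two connected components.

**Lemma 2.1.** *Any two diagrams of a rigid graph differ by a shuffle and possibly a reflection.*

*Proof.* If $x$ lies to the left of $y$, so does any interval that meets $x$ and misses $y$. Together with the mirror statement, this shows that the left-to-right pairs form a union of components. So do the right-to-left pairs. Hence $G$ determines the left-to-right relation up to reversal. That relation tells us, for each left endpoint and each right endpoint, which comes first. It therefore determines the runs, as sets of endpoints, and their order. ∎

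**Theorem 2.2.** *Under $H_0$, the probability that $G_1$ and $G_2$ are rigid tends to 1.*

*Proof.* Consider one graph. Let $x=[a,b]$ lie to the left of $y=[a',b']$, and let $s_0,\dots,s_4$ be the spacings of $0<a<b<a'<b'<1$. Call the pair *stuck* if no interval has its endpoints in $(0,a)\times(a,a')$ or in $(b,b')\times(b',1)$. A pair that is not stuck is linked to one with a strictly larger convex hull. So every left-to-right pair is connected to a stuck pair.

Fix $\varepsilon<1/5$. The expected number of stuck pairs with $\min(s_1,s_2,s_3)<\varepsilon$ is at most
$$4n^2\int \exp\{-2(n-2)[s_0(s_1+s_2)+s_4(s_2+s_3)]\},$$
integrated over the corresponding part of the simplex. Some $s_i$ is at least $1/5$. Replace it by $1/5$ and use the other four spacings as coordinates.

If $i=0$, integrating out $s_1,s_2$ leaves at most $C\iint e^{-2(n-2)s_3s_4}=o(1)$. The case $i=4$ is symmetric. Otherwise, integrating out $s_0,s_4$ leaves at most $C\iint[(s_1+s_2)(s_2+s_3)]^{-1}$. This integrand is integrable on the unit square, and one of its two variables is below $\varepsilon$. So the bound tends to 0 with $\varepsilon$.

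With probability tending to 1, every product of two disjoint subintervals of $[0,1]$ of length $\varepsilon/4$ contains the endpoints of some interval. Choose $x_0$ with endpoints in $(0,\varepsilon/4)\times(\varepsilon/2,3\varepsilon/4)$, and choose $y_0$ symmetrically near 1. If $s_1,s_2,s_3\ge\varepsilon$, take $x'$ with endpoints in $(0,\varepsilon/4)\times(b,a')$. Then $(x,y),(x',y),(x_0,y)$ are successively linked. Likewise $(x_0,y)$ is connected to $(x_0,y_0)$.

Letting $n\to\infty$ and then $\varepsilon\to0$ shows that, with probability tending to 1, the left-to-right pairs form one component. Their reversals form the other. ∎

Given the graphs, choose independently a uniformly random diagram of each. For a rigid graph it suffices to shuffle any diagram uniformly and reflect it with probability $1/2$. An *alignment* either reflects or keeps each diagram, and then inserts one fixed point into each. There are $4m^2$ alignments, each giving two involutions $A_1,A_2$ of $[m]$.

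A *word* is a sequence $w=((j_1,i_1),\dots,(j_\ell,i_\ell))$ with *jumps* $j_v\in\mathbb Z$ and indices $i_v\in\{1,2\}$. The empty word is allowed. A word defines a bijection $w(r)=r_\ell$ of $[m]$ through
$$r_0=r,\qquad r_v=A_{i_v}(r_{v-1}+j_v),$$
with addition modulo $m$. It is *reduced* if we never have both $j_v=0$ and $i_v=i_{v-1}$.

**Theorem 2.3.** *Let $W$ be a prefix-closed set of $d$ reduced words with jumps bounded in absolute value by $b\ge1$. Let $g:[m]^W\to[0,1]$ have average $\bar g$. Under $H_0$, for $x>0$, the probability that some alignment satisfies*
$$\Big|\frac1m\sum_r g\big((w(r))_{w\in W}\big)-\bar g\Big|>x+\frac{Cbd^2}{m}$$
*is at most $8m^3e^{-cmx^2/d^2}$.*

*Proof.* The two true diagrams, together with $R_1$ and $R_m$, determine all the ranks. So each pair of diagrams has probability at most $m(m-1)/m!=1/(2n-1)!$. There are $((2n-1)!!)^2\le(2n)!$ pairs. The law of the true pair is thus at most $m$ times the uniform law. Resampling the diagrams given their graphs preserves the uniform law, and hence this bound. At the cost of a factor $4m^3$, we may therefore fix an alignment and take the diagrams to be independent and uniform.

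Choose $r$ uniformly and reveal the values $w(r)$ in order of word length. Suppose that the values so far are cyclically more than $2b$ from each other and from the fixed points. Since the words are reduced, the next evaluation of $A_1$ or $A_2$ is at a position whose partner is unrevealed. Its result is uniform on all but at most $2d$ positions. Thus $(w(r))_{w\in W}$ is within total variation distance $Cbd^2/m$ of uniform. This bounds the bias.

Generate each diagram by pairing consecutive entries of a uniform permutation. Exchanging two entries changes one involution at no more than four positions. Since words are bijections, at most $4d$ starting points $r$ are affected. The bounded differences inequality completes the proof. ∎

## 3 Tests for Randomness

### 3.1 Using the Graphs Separately

**Example 3.1.** Let $(U_t)$ be i.i.d. uniform. Call $(U_t,U_{t+1},U_{t+2})$ a *triple* if its three values exceed $1/2$ while $U_{t-1},U_{t+3}\le1/2$. Whenever the relative order of a triple is an odd permutation, exchange its first two values. Call the result $(Y_t)$. Since $Y_t$ is a fixed function of $U_{t-3},\dots,U_{t+3}$, the process is stationary and 6-dependent.

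**Theorem 3.2.** *In Example 3.1, $P(Y_0<Y_1)=49/96$. Nevertheless, for every $n$, each of $G_1$ and $G_2$ has exactly its null distribution, even with its vertices labelled by time.*

*Proof.* A triple starts at a given time with probability $1/32$. Its corrected order is uniform on $\{123,231,312\}$, so each of its two steps is an ascent with probability $2/3$. The directions of all other steps are unchanged. This gives $\frac12+2\cdot\frac1{32}\cdot\frac16=\frac{49}{96}$.

Exchanging the last two values of an odd triple also produces a uniform even permutation. So we may choose between the two corrections according to the parity of $t$ without changing the law of $Y$. For a given pairing, always exchange the two values that are paired with each other. The intervals of $Y$ in that pairing are then exactly those of $U$. ∎

Hence RIG-DD, with exact thresholds, has power at most $\alpha$ against this process at every sample size. The same is true if the degree distribution is replaced by any other statistic of one graph. Yet counting ascents, as in Moore and Wallis (1943), detects the dependence.

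### 3.2 RIG-Alignment Test

Let $W_K$ be the set of reduced words whose length and absolute jumps are at most $K$. Let $K=K(m)$ be the largest integer with $2^{K|W_K|}\le m^{1/4}$, so that $K\to\infty$. Dyadic intervals are taken open on the left.

> **Algorithm 1: RIG-Alignment Test**
>
> 1. **Input:** the unlabelled graphs $G_1,G_2$.
> 2. If either graph is not rigid, set $T=1$ and go to Step 6.
> 3. Draw a uniformly random diagram of each graph.
> 4. For each alignment, place the $m$ points $(w(r)/m)_{w\in W_K}$ into the dyadic boxes of side $2^{-K}$ in $[0,1]^{W_K}$.
> 5. Let $T$ be the maximum, over alignments, of the total variation distance between the box frequencies and the uniform distribution.
> 6. Reject $H_0$ if $T>C_\alpha$, the $(1-\alpha)$-quantile of $T$ under $H_0$.

The null law of $T$ does not depend on the marginal distribution, and the level is at most $\alpha$ for every $m$. A diagram can be found in polynomial time (Booth and Lueker, 1976), and so $T$ can be computed in polynomial time. Theorem 2.2, together with Theorem 2.3 applied to each box with $x=m^{-1/3}$, shows that $T\to0$ in probability under $H_0$. Hence $C_\alpha\to0$.

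To study power, let $M_i$ be the involution of $[m]$ that exchanges the ranks of the two endpoints of each interval of $G_i$. It fixes the rank of the unused observation. If both graphs are rigid, Lemma 2.1 provides a *true alignment*, for which
$$A_i=\pi_iM_i\pi_i^{-1}\qquad(i=1,2),\tag{1}$$
where $\pi_i$ permutes positions within runs. Runs are formed ignoring the fixed point.

For any alignment, let $\tau(r)$ be the pair of types of $r$ in $A_1$ and $A_2$, giving fixed points type 0. Call $r$ *clear* if $1<r<m$, $\tau(r)\in\{\pm\}^2$ and $\tau(r-1)=\tau(r+1)=-\tau(r)$. Put $q(y,+)=1-y$, $q(y,-)=y$ and $q(y,\tau)=q(y,\tau_1)q(y,\tau_2)$.

Let $\eta$ be a negative power of 2. Call $B\subset(\eta,1-\eta]^\ell$ *admissible* if it is a union of dyadic boxes of side $\eta$ and is invariant under reversing the order of the coordinates. Define
$$H(r_1,\dots,r_\ell)=1_B\Big(\frac{r_1}m,\dots,\frac{r_\ell}m\Big)\prod_{v=1}^\ell\frac{1\{r_v\text{ clear}\}}{q(r_v/m,-\tau(r_v))^2},$$
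with $H=0$ if any indicator vanishes. Let $\Phi_B$ be the average of $H$ over the $2m$ walks that start anywhere and apply $A_1,A_2$ alternately, beginning with either one.

This is an average of a function of $O(\ell)$ reduced words with jumps at most 1. They describe the walk, one further step at each end, and the values $A_i(r_v\pm1)$. If those words took independent uniform values, then given the extended walk, the $r_v$ would be clear independently, with probabilities $q(r_v/m,-\tau(r_v))^2+O(1/m)$. So the mean of $H$ would be
$$\lambda(B)+O(C^\ell/m),\qquad C=C(\eta).\tag{2}$$

In a true alignment, both $\pi_i$ fix every clear position. By (1), the walks through clear positions are then exactly the stretches of the series with clear ranks, read in either direction. Thus
$$\Phi_B=\frac1m\sum_{t=0}^{m-\ell}H(R_{t+1},\dots,R_{t+\ell}).\tag{3}$$

We compare this with $\Psi_B=m^{-1}\sum_{t=0}^{m-\ell}1_B(Y_{t+1},\dots,Y_{t+\ell})$. Divide $[0,1]$ into dyadic *cells* $I$ of length $2^{-s}\le\eta$, and set
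$$\begin{aligned}\Delta_s={}&2^{-s}+\frac{2^s}m+\frac1m\#\{t<m:Y_t,Y_{t+1}\text{ share a cell}\}\\&+\sum_{I}\sum_{\tau\in\{\pm\}^2}\Big|\frac1m\#\{t:Y_t\in I,\ \tau(R_t)=\tau\}-\int_Iq(y,\tau)\,dy\Big|.\end{aligned}$$
Call a law on $[0,1]^m$ *$s$-flat* if, given their cells, the observations are independent and uniform in those cells.

**Lemma 3.3.** *For admissible $B$ there is a function $X$ of the data such that, in a true alignment,*
$$|\Phi_B-\Psi_B|\le C^\ell(\Delta_s+|X|),\qquad C=C(\eta).$$
*Under every $s$-flat law, $P(|X|>x)\le2e^{-cmx^2}$ for all $x>0$.*

*Proof.* Define a coarse type $\tau_t^*$ by comparing the cell of $Y_t$ with those of its two partners. Use $+$ if the cells coincide or the partner is missing. Then $\tau_t^*=\tau(R_t)$ for all but $Cm\Delta_s$ times $t$.

Define $\Phi^*$ as in (3) with two changes. Use coarse types throughout, including in the definition of clear, and replace $R_t/m$ by the midpoint $y_t^*$ of the cell of $Y_t$. The empirical distribution function is within $C\Delta_s$ of the identity, so $|R_t/m-y_t^*|\le C\Delta_s$. For the same reason, these two numbers lie in different dyadic intervals of length $\eta$ for at most $Cm\Delta_s$ times. The weights are at most $\eta^{-4\ell}$ and are $C^\ell$-Lipschitz on $[\eta,1-\eta]^\ell$. Hence $|\Phi_B-\Phi^*|\le C^\ell\Delta_s$.

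Let $\bar\Phi^*$ be the mean of $\Phi^*$ when the observations are redrawn uniformly in their cells, and put $X=\eta^{4\ell}(\Phi^*-\bar\Phi^*)/\ell$. Moving one observation within its cell affects coarse clearness only for itself and its old and new neighbours in rank. So $X$ changes by at most $5/m$, which gives the tail bound.

It remains to compare $\bar\Phi^*$ with $\Psi_B$. Let $I_t$ be the cell of $Y_t$. Let $n_I$ be the number of observations in $I$, and let $\hat q(I,\tau)$ be the proportion of them with coarse type $\tau$. After redrawing, the order within each cell is uniform. The rank neighbours of $Y_{t+1},\dots,Y_{t+\ell}$ can thus be coupled with independent samples from the respective cells, with failure probability at most $C\ell\sum_v1/n_{I_{t+v}}$. Up to this error, all $\ell$ observations are coarsely clear with probability $\prod_v\hat q(I_{t+v},-\tau^*_{t+v})^2$. Finally,
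$$\frac1m\sum_t\frac1{n_{I_t}}\le\frac{2^s}m,\qquad\frac1m\sum_t\sum_\tau|\hat q(I_t,\tau)-q(y_t^*,\tau)|\le C\Delta_s.$$
The probabilities therefore cancel the weights up to an average error $C^\ell\Delta_s$. This gives $|\bar\Phi^*-\Psi_B|\le C^\ell\Delta_s$. ∎

**Theorem 3.4.** *Let $0<\alpha<1$. Against every stationary ergodic process without ties that is not i.i.d., the power of the RIG-Alignment test tends to 1.*

*Proof.* Let $E_m=\{T\le C_\alpha\}$. Suppose that $P(E_m)\ge\delta>0$ along a subsequence, to which we restrict $m$. We show that the process is i.i.d.

For large $m$, both graphs are rigid on $E_m$, and we use a true alignment. Since $C_\alpha\to0$ and $K\to\infty$, we have:

$(*)$ For every fixed finite set of reduced words, the empirical law of $(w(r)/m)_w$ converges weakly to Lebesgue measure, uniformly on $E_m$.

Types are found by comparing such coordinates, up to shifts of order $1/m$. So in the limit, given $r/m=y$, the types of $r$ and any fixed number of nearby positions are independent with law $q(y,\cdot)$. Likewise, the computation of (2) gives $\Phi_B\to\lambda(B)$ on $E_m$. Ergodicity gives $\max_t|R_t/m-Y_t|\to0$ in probability. Because $P(E_m)\ge\delta$, we may combine limits on $E_m$ with any finite number of limits in probability.

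Let $P_\ell$ be the law of $(Y_1,\dots,Y_\ell)$. Let $D_\ell$ be its relative entropy with respect to $\lambda$, and let $D_{\ell,s}$ be the same quantity for the cells of length $2^{-s}$. Both sequences are superadditive in $\ell$, and $D_{\ell,s}\uparrow D_\ell$ as $s\to\infty$. Hence
$$h_s:=\lim_\ell\frac{D_{\ell,s}}\ell=\sup_\ell\frac{D_{\ell,s}}\ell\quad\text{increases to}\quad h:=\lim_\ell\frac{D_\ell}\ell=\sup_\ell\frac{D_\ell}\ell.$$

*Step 1: $h$ is finite.* Let $\rho(r)$ be the sum of the sizes of the runs containing $r$ in the two diagrams. Suppose that $r$ lies in a run of size greater than $2j$ and is not within $j$ of the fixed point. Then the type is constant on $[r-j,r]$ or on $[r,r+j]$. By $(*)$, the limiting frequency of this is at most
$$2\int_0^1\big(y^{j+1}+(1-y)^{j+1}\big)dy=\frac4{j+2}.$$
So there is an absolute $C_0$ such that, for every fixed $b$, the average of $\log(1+\min(\rho,b))$ is at most $C_0+o(1)$ on $E_m$.

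Fix $s$. The cell process is ergodic with entropy rate $s\log2-h_s$. By the Shannon–McMillan theorem, for all large $\ell$ there is a union $B$ of boxes of side $2^{-s}$ with
$$P_\ell(B)>0.9,\qquad\lambda(B)\le e^{-(h_s-1)\ell}.$$
Choose $b$ large in terms of $\ell$. By the ergodic theorem and Markov's inequality, at least $(0.7-o(1))m$ times $t$ satisfy
$$(Y_{t+1},\dots,Y_{t+\ell})\in B,\qquad\max_{0\le v\le\ell}\rho(R_{t+v})\le b,\qquad\sum_{v=0}^{\ell-1}\log(1+\rho(R_{t+v}))\le10C_0\ell.$$

For such a $t$, let $i_v$ index the pairing that contains $\{t+v-1,t+v\}$. Put
$$r_0=R_t,\qquad r_v=\pi_{i_v}(R_{t+v}),\qquad j_v=\pi_{i_v}(R_{t+v-1})-r_{v-1}.$$
Then $r_v=A_{i_v}(r_{v-1}+j_v)$ by (1), and $|j_v|\le\rho(R_{t+v-1})$. The indices alternate, so the word is reduced. Moreover $r_v/m=Y_{t+v}+o(1)$, so $(r_1,\dots,r_\ell)/m\in B$ for all but $o(m)$ of these times.

Since $\sum_{j\in\mathbb Z}(1+|j|)^{-2}<3$, at most $2(3e^{20C_0})^\ell$ alternating words of length $\ell$ satisfy $\sum_v\log(1+|j_v|)\le10C_0\ell$. By $(*)$ applied to its prefixes, each such word produces a path in $B$ from only $(\lambda(B)+o(1))m$ starting points. Therefore
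$$0.7\le2(3e^{20C_0})^\ell e^{-(h_s-1)\ell}.$$
Letting $\ell\to\infty$ gives $h_s\le1+\log3+20C_0$ for every $s$.

*Step 2: $P_\ell(B)=\lambda(B)$ for admissible $B$.* Let $Q_m$ be the $s$-flat law with the same cell probabilities as $P_m$. By the chain rule, $D(P_m\|Q_m)=D_m-D_{m,s}$. Every event $F$ satisfies the standard entropy inequality
$$P_m(F)\log\frac1{Q_m(F)}\le D(P_m\|Q_m)+\log2.$$
With $X$ from Lemma 3.3 and fixed $x>0$, this gives
$$\limsup_mP(|X|>x)\le\frac{h-h_s}{cx^2}.$$
By Step 1, the right side is below $\delta/2$ for large $s$. So $E_m\cap\{|X|\le x\}$ has probability bounded away from zero.

On $E_m$, ergodicity and $(*)$ give $\Delta_s=\delta_s+o_P(1)$, where $\delta_s=2^{-s}+P(Y_0,Y_1\text{ share a cell})$. Also $\Psi_B\to P_\ell(B)$ in probability. Lemma 3.3 now yields
$$|\lambda(B)-P_\ell(B)|\le C^\ell(\delta_s+x).$$
There are no ties, so $\delta_s\to0$. Let $s\to\infty$ and then $x\to0$.

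*Step 3: time reversal.* Apply Step 2 to the union of an interior dyadic box and its reversal. It follows that the average of $P_\ell$ and its time reversal is $\lambda$, for every $\ell$. The law of the process is therefore at most twice the i.i.d. law. A stationary law that is absolutely continuous with respect to an ergodic law equals it, by the ergodic theorem. So the process is i.i.d. ∎

## 4 Power Against Dependence at a Long Lag

Consistency says nothing about the sample size required. We now give a correlated process for which every graph test is slow.

**Example 4.1.** Fix $k\ge3$. Let $\phi$ equal $0$, $-1$ and $1$ on $[0,\frac12]$, $(\frac12,\frac34]$ and $(\frac34,1]$, respectively. Let $(U_t,\zeta_t)$ be i.i.d. uniform on $[0,1]^2$, and let $0\le u\le\theta:=k^{-2}$.

Call $t$ *marked* if $\zeta_t\le u$. Call a marked time *active* if $\zeta_t<\zeta_v$ whenever $0<|v-t|\le4k$. This is the thinning rule of Matérn (1960). If $t$ is active and $\phi(U_t)\phi(U_{t+k})=-1$, set $Y_{t+k}=\frac32-U_{t+k}$. At all other times set $Y_v=U_v$. Write $\mathbb P_u$ for the joint law of $(Y,\zeta)$. The null is $\mathbb P_0$ and the alternative is $\mathbb P_\theta$.

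The process is stationary and $8k$-dependent, with uniform marginals. Put $\chi_t=\phi(Y_t)\phi(Y_{t+k})$. Given $\zeta$, the sample has density
$$L_u=\prod_{1\le t\le m-k,\ t\text{ active}}(1+\chi_t).\tag{4}$$
Under $\mathbb P_\theta$, a time is active with probability $p=\int_0^\theta(1-u)^{8k}du\sim k^{-2}$. Since $\int y\phi(y)\,dy=1/16$, the lag-$k$ autocorrelation is $3p/64$.

We need the formula of Harer and Zagier (1986). If $K_j$ is the number of cycles in the product of a fixed $2j$-cycle and a uniform fixed-point-free involution of the same $2j$ points, then
$$1+2xz+2\sum_{j\ge1}E[x^{K_j}]z^{j+1}=\Big(\frac{1+z}{1-z}\Big)^x.$$
The coefficient of $x^2z^r$ gives, for $r\ge2$,
$$P(K_{r-1}=2)=\sum_{\substack{a+b=r\\a,b\ge1\text{ odd}}}\frac1{ab}\le\frac{2(1+\log r)}r.\tag{5}$$

**Theorem 4.2.** *There are absolute constants $c,C>0$ such that, for $k\ge3$ and odd $m\le e^{ck}$, the laws of the pair of unlabelled graphs $(G_1,G_2)$ under $\mathbb P_\theta$ and $\mathbb P_0$ are within total variation distance $Ck^{-1/2}$. In particular, every level-$\alpha$ graph test has power at most $\alpha+Ck^{-1/2}$.*

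*Proof.* We may assume that $k$ is large. Let $g$ be a function of the two unlabelled graphs with values in $[0,1]$.

*Step 1: interpolation.* Call $t\in[1,m-k]$ *free* if $[t-4k,t+4k]$ contains no mark, and put $V=\sum_{t\text{ free}}\chi_t$. Inserting the factors of (4) in increasing order of $\zeta_t$ gives
$$L_\theta-1=\sum_{1\le t\le m-k,\ t\text{ active at level }\theta}\chi_tL_{\zeta_t-}.$$
Given $\zeta_t=u$, the time $t$ is active exactly when no other time within distance $4k$ is marked at level $u$. Also, $L_{u-}$ is unchanged if $\zeta_t$ is replaced by any value above $u$, and $\zeta_t>u$ has probability $1-u$. Hence
$$\mathbb E_\theta g-\mathbb E_0g=\int_0^\theta\mathbb E_u[gV]\,\frac{du}{1-u}.$$
It thus suffices to prove $|\mathbb E_u[gV]|\le Ck^{3/2}$ for all $u\le\theta$.

The observations in $V$ belong to no active pair $\{t,t+k\}$, so its terms are orthogonal and $\mathbb E_uV^2\le m$. This settles the case $m\le k^3$. From now on $m>k^3$, and all probabilities refer to $\mathbb P_u$.

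*Step 2: twins.* Call a value *low* if it is at most $1/2$, and *high* otherwise. A *hub* is an even time $e\in[2,m-1]$ such that $Y_e$ is low, $Y_{e-1}$ and $Y_{e+1}$ are high, and no mark lies within distance $2k$. Two hubs are *twins* if their ranks are $2i-1$ and $2i$ for some $i$. Let $N$ be the number of twin pairs, and let $\beta$ contain each twin pair independently with probability $1/2$. Put $F=\{N\ge m/5000\}$. We claim that, for each $t$,
$$\mathbb P(F^c)\le Ce^{-ck},\qquad\mathbb P\big(t\text{ is free and no pair of }\beta\text{ meets }[t,t+k)\big)\le Ce^{-ck}.\tag{6}$$

The low/high indicators are independent fair bits, independent of $\zeta$. So times meeting the parity and value conditions have density $1/16$. Except with probability $Ce^{-ck}$, there are at least $m/18$ such times, including at least $k/20$ in $[t,t+k)$, and at most $2m/k^2$ marks lie in $[-2k,m+2k]$. The marks disqualify $O(m/k)$ times, none of them in $[t,t+k)$ if $t$ is free. At least $m/20$ hubs remain.

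Given $\zeta$ and the set of low times, the low ranks are in uniform order. Pairing the ranks $2i-1,2i$ gives a uniform matching of the low times, with a dummy added if their number is odd. Reveal the partners of hubs one at a time. Each of the first $m/100$ steps finds twins with conditional probability at least $1/40$. A binomial tail bound gives the first part of (6). If we begin with the hubs in $[t,t+k)$, at least $k/40$ steps start there, and each finds a pair of $\beta$ with conditional probability at least $1/80$. This gives the second part.

*Step 3: rearrangements that preserve both graphs.* Work on $F$. Cut the sequence $(Y_t,\zeta_t)$ just after each of the $2N$ twins. This gives $2N+1$ fragments. The variables $\zeta_t$ outside $[1,m]$ stay with the first and last fragments.

The inner fragments have even length, begin with a high value and end with a low one. All marks are more than $2k$ from the twins. Permuting the inner fragments therefore preserves the hubs, the twins, the active pairs and the density (4). So, given the fragments, all $(2N-1)!$ orders of the inner ones are equally likely.

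Call two orders *equivalent* if each twin pair is followed by the same unordered pair of fragments. Equivalent orders have the same unlabelled graphs. Indeed, every interval of $G_1$ lies within a fragment. In $G_2$, exchanging the successors of two twins merely exchanges two left endpoints of consecutive rank.

Let $\sigma$ be the cycle $(1\,2\,\cdots\,m)$, and regard a set $\beta$ of twin pairs as a product of transpositions. Call $\beta$ *valid* if $\sigma\beta$ is a single cycle. Reading along that cycle from 1 gives an order equivalent to the observed one, and every equivalent order arises exactly once in this way. Let $Z$ be the number of valid sets. Let $V^\beta$ be the value of $V$ in the new order, and let $\bar V$ be its average over valid sets.

There are at most $(2N)!/2^N$ equivalence classes. The conditional mean of $1/Z$ is the number of classes divided by the number of orders, so
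$$\mathbb E[2^N/Z\mid\text{fragments}]\le2N\le m.$$
Since $g$, $N$ and $Z$ are constant on classes, the Cauchy–Schwarz inequality gives
$$\big(\mathbb E[gV1_F]\big)^2\le\big(\mathbb E[|\bar V|1_F]\big)^2\le m\,\mathbb E[2^{-N}Z\bar V^21_F]=m\,\mathbb E\big[VV^\beta1_F1\{\beta\text{ valid}\}\big].\tag{7}$$
In the last expression, $\beta$ is the random set from Step 2.

Condition on $\zeta$, the low times, their values and $\beta$. The high observations appearing in $V$ or $V^\beta$ belong to no active pair, so their values of $\phi$ are independent fair signs. The product of a term of $V$ and a term of $V^\beta$ thus has mean zero unless they use the same two observations. The last expectation in (7) is therefore at most
$$\sum_{t=1}^{m-k}\ \sum_{(a,b)\in\{(t,t+k),(t+k,t)\}}\mathbb P\big(F,\ t\text{ free},\ \beta\text{ valid},\ (\sigma\beta)^k(a)=b\big).\tag{8}$$

*Step 4: few pairs remain at lag $k$.* Suppose first that $\beta$ fixes all of $a,\dots,a+k-1$, taken modulo $m$. Since $m>2k$, this forces $a=t$. By (6), this case contributes at most $Ce^{-ck}$ to each term of (8).

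Otherwise, let $e$ be the first of these points that $\beta$ moves. Let $e'=\beta(e)$, and remove the pair $\{e,e'\}$ to obtain $\beta^-$. As $\beta$ is valid, $\sigma\beta^-$ has exactly two cycles. The path of $\sigma\beta$ from $a$ reaches $e$ and moves to $e'+1=\sigma\beta^-(e')$. It cannot return to $e$ within $k$ steps, so it follows $\sigma\beta^-$ until it reaches $b$ or $e'$. Thus $e'$ is one of the $k$ predecessors of $b$ under $\sigma\beta^-$, or it lies on a cycle of $\sigma\beta^-$ of length at most $k$. At most one of the two cycles is that short. Given $\beta^-$, there are therefore at most $2k^2$ choices of $(e,e')$.

Condition on $\zeta$, the set of $2N$ twin times and $|\beta|=r$. By symmetry of the low ranks, $\beta$ is uniform among the matchings of size $r$ on these times. If $\mu_r$ is the number of such matchings, then $\mu_{r-1}/\mu_r=r/\binom{2N-2r+2}2$. Deleting the points fixed by $\beta^-$ from $\sigma$ does not change the number of cycles of $\sigma\beta^-$. So (5) bounds the proportion of matchings of size $r-1$ that give two cycles. On $F$, for $N/3\le r\le2N/3$, the present case has conditional probability at most
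$$2k^2\cdot\frac{2(1+\log r)}r\cdot\frac{r}{\binom{2N-2r+2}2}\le\frac{Ck^2\log m}{m^2}.$$
On $F$, the other values of $r$ have probability at most $Ce^{-cm}$.

Substitute these bounds into (7) and (8), and use $|V|\le m$ on $F^c$. We obtain
$$|\mathbb E_u[gV]|\le Ck\sqrt{\log m}+Cme^{-ck}.$$
For $m\le e^{ck}$ this is at most $Ck^{3/2}$, as Step 1 requires. ∎

The exponential order is correct for this process, and it is caused by the restriction to graphs.

**Theorem 4.3.** *In Example 4.1, let $k\to\infty$. There are tests of $\mathbb P_0$ against $\mathbb P_\theta$, depending on $k$, with both error probabilities tending to zero in each of the following cases:*

*(i) a test based on the lag-$k$ rank autocorrelation, if $m/k^5\to\infty$;*

*(ii) a graph test, if $m\ge e^{Ck}$ for a sufficiently large absolute constant $C$.*

*Proof.* (i) Under either law, $8k$-dependence gives $\mathbb E|R_t/m-Y_t|\le C\sqrt{k/m}$. With Chebyshev's inequality, it follows that
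$$\frac1{m-k}\sum_{t=1}^{m-k}\Big(\frac{R_t}m-\frac12\Big)\Big(\frac{R_{t+k}}m-\frac12\Big)=\operatorname{Cov}(Y_0,Y_k)+O_P\big(\sqrt{k/m}\big).$$
The covariance is $0$ under the null and $p/256$ under the alternative. Reject above $p/512$.

(ii) Take $\ell=k+1$ and $B=(\frac12,\frac34]^\ell$, which is admissible with $\eta=1/4$. Reject if a graph is not rigid, or if some alignment has $\Phi_B>4^{-\ell}(1+p/2)$.

Under the null, both graphs are rigid with probability tending to 1. By (2) and Theorem 2.3, $\Phi_B=4^{-\ell}+O_P(C^\ell m^{-1/4})$, uniformly over alignments.

Under the alternative we need only consider rigid graphs. Choose $s$ with $2^s$ within a factor 2 of $m^{1/4}$. By (4), the law is $s$-flat and any three consecutive observations are independent. Each frequency in $\Delta_s$ has variance $O(k/m)$, so $\mathbb E\Delta_s\le C\sqrt k\,m^{-1/4}$. Also $\Psi_B=4^{-\ell}(1+p)+O_P(\sqrt{k/m})$. By Lemma 3.3, a true alignment has
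$$\Phi_B=4^{-\ell}(1+p)+O_P(C^\ell m^{-1/4}).$$
Under the assumption on $m$, both error terms are $o_P(4^{-\ell}p)$. ∎

## 5 Conclusion

No change of statistic makes the RIG-DD scheme consistent against all finitely dependent alternatives, as long as it examines the two graphs separately. Used jointly, the same graphs detect every stationary ergodic alternative without ties. They can nevertheless be exponentially less efficient than the ranks from which they are built. With $m$ observations, an autocorrelation of order $(\log m)^{-2}$ at a lag of order $\log m$ can escape every graph test, although the rank autocorrelation finds it.

The RIG-Alignment test is a theoretical construction. Its parameter $K$ grows very slowly, and we make no claim about its power at practical sample sizes. The exponents in Theorems 4.2 and 4.3 match only up to a constant factor. We also leave open whether the lower bound holds for a small autocorrelation that does not decrease with $k$.
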